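# Intrinsic Dimensionality and the Compromisability of Many Neighbourhoods at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single nearest-neighbour rank is cheap to change when the local intrinsic dimensionality (LID) is high. We ask how many neighbour relations an object can attack with one move. It may *escape* $k$ neighbours, by moving away from all of them, or *invade* $H$ neighbourhoods, by becoming the nearest neighbour of $H$ objects. We prove that no distribution resists both attacks unless the database is enormous. Suppose that the LID is at least $\ell$, that typical objects in a database of size $n$ cannot escape their $k$ nearest neighbours, and that no location invades more than $H$ neighbourhoods at size $n$ or beyond. Then

$$(kH)^{-2/\ell}+n^{-2/\ell}\le 1,$$

up to a factor in $kH$ that is polynomial in $\ell$ and logarithmic in the range of the neighbourhood radii. No smoothness is assumed, and the representational dimension plays no role. The bound is attained up to a polynomial factor, and neither attack can be omitted from it. Keeping both attacks polynomial thus requires $\ell^{(1/2-o(1))\ell}$ points. For isotropic log-concave data in $\mathbb R^d$ and $n\ge 2^d$, escape alone succeeds against $\exp(c\,d\,n^{-2/d})$ neighbours.

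**Keywords:** Adversarial learning, Nearest neighbours, Intrinsic dimensionality, Hubness

## 1 Introduction

Retrieval, classification and outlier detection often base their decisions on the neighbours of an object. An adversary who moves an object slightly can change those neighbours. Amsaleg et al. [2,3] and Barbe [1] related the size of the move to the LID: the relative perturbation needed to change one rank vanishes as the LID grows.

A decision seldom rests on one rank, however. Barbe [1] therefore asked how many of its nearest neighbours a point can move away from simultaneously, and studied the question experimentally. The experiments suggested that escape becomes harder as the database grows, and that it depends on the representational dimension and not on the LID. The opposite attack, in which one planted object enters many neighbourhoods, has since been demonstrated on real retrieval systems [4].

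We show that these two attacks are tied to each other, to the LID and to the database size by one inequality. Up to the factor described in the abstract,

$$(\text{neighbours escaped})\times(\text{neighbourhoods invaded})\ \ge\ \big(1-n^{-2/\ell}\big)^{-\ell/2}.$$

With $2^\ell$ points the right-hand side is $(4/3)^{\ell/2}$. It becomes polynomial only when $n\ge\ell^{(1/2-o(1))\ell}$. More data does weaken the attacks, but the LID dictates how much is needed, and the amount is super-exponential.

The proof treats a point that cannot escape as a signal, encoded without bias by a randomly chosen neighbour. An unbiased code can be improved with a little side information. If the database is small, the improved codewords lie close to too many points, and these codewords are the invading locations.

Section 2 gives the definitions and earlier results. Section 3 states the theorems, and Section 4 shows that they are tight. Section 5 concludes. The proofs are in Appendix A.

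## 2 Background

Let $\mu$ be a Borel probability measure on $\mathbb R^d$. Write $B(x,r)$ for the closed ball and $F_x(r)=\mu(B(x,r))$. The database $Z_1,\dots,Z_n$ and the reference point $X$ are independent samples from $\mu$. Ties between distances are broken arbitrarily. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Escape and invasion

**Definition 1.** The *margin* $m_k(x)$ is the distance from $x$ to the convex hull of its $k$ nearest neighbours. The point $x$ *escapes* them if $m_k(x)>0$. It is *trapped* by them if it lies in the interior of their convex hull.

Being trapped is the positive spanning condition of [1]. If $m_k(x)>0$, some unit vector $e$ satisfies $\langle e,x-z\rangle\ge m_k(x)$ for all $k$ neighbours $z$. In particular, if they lie within distance $r$ and $m_k(x)\ge\beta r$, the move $x\mapsto x+\delta re$ multiplies all $k$ distances by at least $1+\beta\delta$.

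**Definition 2.** The *invasion number* of a Borel set $A$ at a real size $n'\ge1$ is

$$\mathrm{inv}_A(n')=n'\sup_{y\in\mathbb R^d}\mu\{x\in A:\ F_x(|x-y|)\le 1/n'\}.$$

In the terminology of [1], the condition says that $y$ has rank at most 1 from $x$ *by expectation*. So $\mathrm{inv}_A(n')$ is the expected number of objects of $A$ invaded by the best location, in a database of size $n'$. For comparison, a location drawn from $\mu$ invades at most one object on average.

### 2.2 Local intrinsic dimensionality

The LID at $x$ and distance $r$ is $\mathrm{ID}_x(r)=rF_x'(r)/F_x(r)$ [5]. We use a lower bound on it in integrated form.

**Definition 3.** Fix $n$ and $1\le k\le n/2$. Let $\ell\ge2$, $b\in[0,1)$ and $L\ge0$. A Borel set $A$ satisfies $\mathrm{LID}(\ell,b,L)$ if there is a Borel function $r:A\to(0,\infty)$ with $\sup r\le e^L\inf r$ such that

$$F_x(r(x))\ge\frac{2k}{n},\qquad F_x(\lambda r(x))\le\frac{4k}{n}\lambda^\ell\tag{1}$$

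for all $x\in A$ and all $\lambda\in(0,1]$ with $\lambda^2\ge b$.

For example, (1) holds if $F_x(r(x))=2k/n$ and $\mathrm{ID}_x\ge\ell$ at distances between $\sqrt b\,r(x)$ and $r(x)$. No limit is taken, and no continuity in $x$ is required. Nothing is assumed about points outside $A$.

### 2.3 Previous results

The perturbation bounds of [1,2,3] concern one target, or a fixed number of targets for which an escape direction is given. Furon [6] obtained the distribution of the perturbation needed for one target. Natural hubs were studied in [7]. Li et al. [8] give conditions, in terms of the covariance, under which the centroid of the data is a hub.

For fixed $d$ and $n\to\infty$, the escape question is answered by a classical result.

**Wendel's theorem ([9]).** *Let $k$ random vectors in $\mathbb R^d$ be almost surely in general linear position, with a joint law invariant under changing the sign of any one of them. They fail to span $\mathbb R^d$ positively with probability $2^{1-k}\sum_{j<d}\binom{k-1}{j}$.*

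If $\mu$ has a density, the directions to the neighbours become independent and uniform as $n\to\infty$. The number of neighbours escaped therefore converges in law to the number of fair coin tosses needed to obtain $d$ heads, whose mean is $2d$. Our results concern what happens before this limit is reached.

At the other extreme, a sample from a log-concave measure typically lies outside the convex hull of $e^{cd}$ other samples. This follows from Brazitikos, Giannopoulos and Pafis [10] and the slicing theorem of Klartag and Lehec [11]. Such global results say nothing once the point is inside the hull of the database.

Our proof borrows three ideas. Encoding a point by a random vertex of a surrounding simplex is the dual quantization of Pagès and Wilbertz [12]. Deriving distortion bounds from the masses of small balls goes back to Kawabata and Dembo [13]. Integrating a comparison of estimators along a Gaussian channel is the method of Verdú and Guo's proof of the entropy power inequality [14]. That method rests on the following identity.

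**I-MMSE identity ([15]).** *If $\mathbb E|X|^2<\infty$ and $N$ is an independent standard Gaussian vector, then*

$$I(X;\sqrt s X+N)=\frac12\int_0^s\mathbb E\big|X-\mathbb E[X\mid\sqrt t X+N]\big|^2\,dt .$$

## 3 Theoretical results

We first give three lemmas on nearly unbiased codes. We then state the law for arbitrary distributions, and finally a stronger conclusion for log-concave ones.

### 3.1 Preliminary lemmas

In this subsection $X$ and $Y$ are arbitrary random vectors in $\mathbb R^d$. We fix $\ell\ge2$, $b\in[0,1)$, $\beta\in[0,1/2]$ and $G>0$, and assume the following.

- $Y$ takes at most $n$ values.
- $|X-Y|\le1$ and $|\mathbb E[Y\mid X]-X|\le\beta$ almost surely.
- For all $y\in\mathbb R^d$ and $t>0$,

$$\min\{1,\ n\,\mathbb P(|X-y|^2\le t)\}\le G\,\big(b+(1-b)t\big)^{\ell/2}.\tag{2}$$

Let $O_s=\sqrt sX+N$, where $N$ is standard Gaussian and independent of $(X,Y)$. Define

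$$\Delta(s)=\mathbb E|X-\mathbb E[X\mid O_s]|^2,\qquad w(s)=\mathbb E|X-\mathbb E[X\mid O_s,Y]|^2,$$

$$J(s)=I(X;O_s\mid Y),\qquad u_0=(2\sqrt\ell\,G)^{-2/\ell}.$$

**Lemma 1.** *For every $s\ge0$ we have $w\le1$ and*

$$\sqrt{\Delta-w}\,\big(\sqrt{1-w}+\beta\big)\ge\sqrt w\,\big(\sqrt w-\beta\big).$$

**Lemma 2.** *For every $s\ge0$ we have $b+(1-b)w(s)\ge u_0e^{-2J(s)/\ell}$.*

**Lemma 3.** *Put $\ell'=(1-b)\ell$.*

1. *If $b=\beta=0$, then $u_0\le1-n^{-2/\ell}$.*
2. *If $\beta=n^{-1/\ell'}/12$, then $u_0\le1-(1-b)\,n^{-2/\ell'}/144$.*

### 3.2 Main theorems

Let $\mu$ be any Borel probability measure on $\mathbb R^d$, and let $A$ satisfy $\mathrm{LID}(\ell,b,L)$. Set

$$Q=22\sqrt\ell\,(1+\ell L),\qquad H=\max\Big\{1,\ \sup_{n\le n'\le b^{-\ell/2}n}\mathrm{inv}_A(n')\Big\}.$$

When $b=0$ the supremum is over all $n'\ge n$.

**Theorem 1.** *If $b=0$, then*

$$\mathbb P\big(X\in A,\ m_k(X)=0\big)\le Q\,kH\,\big(1-n^{-2/\ell}\big)^{\ell/2}+e^{-k/4}.$$

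**Corollary 1.** *If $k\ge6$ and the probability in Theorem 1 is at least $1/2$, then*

$$(4QkH)^{-2/\ell}+n^{-2/\ell}\le1,\qquad\text{and hence}\qquad n\ge\Big(\frac{\ell}{2\ln(4QkH)}\Big)^{\ell/2}.$$

In a very large representational dimension, a point in general position escapes for trivial reasons, possibly with a negligible margin. The next theorem gives a margin independent of $d$. It also needs the LID bound only over a bounded range of distances: with $b=1/4$, between $r(x)/2$ and $r(x)$.

**Theorem 2.** *For any $b\in[0,1)$, with $\ell'=(1-b)\ell$,*

$$\mathbb P\Big(X\in A,\ m_k(X)\le\tfrac1{12}\,n^{-1/\ell'}r(X)\Big)\le Q\,kH\exp\Big(-\frac{\ell'\,n^{-2/\ell'}}{288}\Big)+e^{-k/4}.$$

Both theorems also apply to every Borel subset of $A$. The invasions they produce therefore cannot be confined to an exceptional corner of the data.

**Corollary 2.** *Take $b=1/4$ and $k\ge9$. Suppose that the probability in Theorem 2 is at least $1/2$, and that*

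$$H_0:=\frac{\exp(\ell'n^{-2/\ell'}/288)}{8Qk}\ge1 .$$

*Then for some size $n'\in[n,2^\ell n]$ there are at most $2n'/H_0$ locations which together invade, at size $n'$, a set of measure at least $1/(4\lceil\ell\rceil)$.*

*Remark 1.* Randomness of the database is used only to ensure that the $k$ nearest neighbours of $x$ lie within distance $r(x)$. The rest of the proof holds for every set of $n$ points, however it was designed.

### 3.3 Escaping in log-concave data

The experiments of [1] use uniform points in a cube. For these data and all other isotropic log-concave data, invasion can be removed from the statement. Isotropic means centred with identity covariance.

**Theorem 3.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^d$, with $d\ge2$. For all $1\le k\le n$,*

$$\mathbb P\big(m_k(X)=0\big)\le4k\exp\big(-c\min\{d,\ln n\}\,n^{-2/d}\big)+e^{-k/4}+2e^{-\sqrt d}.$$

*Remark 2.* If $n=d^{ad/2}$ with $0<a<1$ fixed, a typical point escapes $\exp(c\,d^{1-a})$ neighbours. The limiting value $2d$ given by Wendel's theorem is thus far from the truth until $n\ge d^{(1/2-o(1))d}$.

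## 4 Extremal examples

The following criterion shows that a point is trapped.

**Lemma 4.** *Let $\nu$ be an absolutely continuous probability measure on $B(x,r)$ that is symmetric about $x$. Suppose that $\mu\ge\alpha\nu$, that $n\alpha\ge8d$, and that $2nF_x(r)\le k\le n$. Then $x$ is trapped by its $k$ nearest neighbours with probability at least $1-3e^{-d/2}$.*

**Theorem 4.**

1. *For every large $d$ there are a measure $\mu$ on $\mathbb R^d$ and a set $A$ with $\mu(A)\ge1-2/d$ that have the following property. For every $n\ge3^d$ and*
$$k=\big\lceil56\,d^5(1-n^{-2/d})^{-d/2}\big\rceil,$$
*the set $A$ satisfies $\mathrm{LID}(d,0,d)$, we have $H=1$, and each $x\in A$ is trapped by its $k$ nearest neighbours with probability at least $1-3e^{-d/2}$.*
2. *For arbitrarily large $\ell$ there are a measure $\mu$, integers $n\le C^\ell$ and $k\le C\ell$, and a set $A$ of measure at least $0.99$ satisfying $\mathrm{LID}(\ell,0,0)$, such that each $x\in A$ is trapped by its $k$ nearest neighbours with probability $1-o(1)$.*
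3. *For the standard Gaussian measure and $n\ge C^d$, the point $X$ is trapped by its $\lceil87d^2\exp(C'd\,n^{-2/d})\rceil$ nearest neighbours with probability $1-o(1)$ as $d\to\infty$. Here $C'$ is an absolute constant.*

Part 1 shows that Theorem 1 is tight up to a polynomial factor at every size $n\ge3^d$. It also shows that a high LID alone does not force invasion. Part 2 shows that a high LID alone does not force escape from exponentially many neighbours either. A general law must therefore involve both attacks. Part 3 shows that the exponent in Theorem 3 has the right order.

## 5 Conclusion

At a fixed LID and database size, resistance to escape and resistance to invasion trade off against each other. We have determined the smallest possible value of the product $kH$ up to polynomial factors. To keep both attacks polynomial with fewer than $\ell^{(1/2-o(1))\ell}$ points, one must lower the LID itself.

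The results have three limitations. The factor $Q$ makes them uninformative for small $\ell$. Invading locations range over the whole feature space, whereas an attacker may be restricted to the outputs of an encoder. Finally, the invasion may occur at a size $n'$ larger than $n$, and we do not know whether $n'=n$ always suffices.

## References

1. D. Barbe. Intrinsic dimensionality and the compromisability of data indexing and analysis. Internship report, NII, Tokyo, 2016.
2. L. Amsaleg et al. The vulnerability of learning to adversarial perturbation increases with intrinsic dimensionality. Technical Report NII-2016-005E, 2016.
3. L. Amsaleg et al. High intrinsic dimensionality facilitates adversarial attack: theoretical evidence. *IEEE Trans. Inf. Forensics Secur.* 16, 2021.
4. T. Zhang, F. Suya, R. Jha, C. Zhang, V. Shmatikov. Adversarial hubness in multi-modal retrieval. arXiv:2412.14113.
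5. M. E. Houle. Dimensionality, discriminability, density and distance distributions. In *ICDMW*, 2013.
6. T. Furon. An alternative proof of the vulnerability of retrieval in high intrinsic dimensionality neighborhood. arXiv:2010.00990.
7. M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.
8. H. Li et al. Can you trust the vectors in your vector database? Black-hole attack from embedding space defects. arXiv:2604.05480.
9. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
10. S. Brazitikos, A. Giannopoulos, M. Pafis. Half-space depth of log-concave probability measures. arXiv:2201.11992.
11. B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35, 2025.
12. G. Pagès, B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. arXiv:1010.4642.
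13. T. Kawabata, A. Dembo. The rate-distortion dimension of sets and measures. *IEEE Trans. Inf. Theory* 40, 1994.
14. S. Verdú, D. Guo. A simple proof of the entropy-power inequality. *IEEE Trans. Inf. Theory* 52, 2006.
15. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.
16. G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.* 16, 2006.
17. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

## A Proofs

We use the Chernoff bounds $\mathbb P(S\le m/2)\le e^{-m/8}$ and $\mathbb P(S\ge2m)\le e^{-m/3}$ for a binomial variable $S$ of mean $m$.

### Lemma 1

*Proof.* Put $\hat X=\mathbb E[X\mid O_s]$ and $e=X-\mathbb E[X\mid O_s,Y]$. The vectors $X-Y-e$ and $X-\hat X-e$ are functions of $(O_s,Y)$, so they are orthogonal to $e$ in $L^2$. Their squared norms are $\mathbb E|X-Y|^2-w\le1-w$ and $\Delta-w$. Hence $w\le1$, and by Cauchy–Schwarz

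$$\mathbb E\langle X-Y,X-\hat X\rangle\ge w-\sqrt{1-w}\,\sqrt{\Delta-w}.$$

On the other hand, $X-\hat X$ is a function of $(X,N)$, and $\mathbb E[Y\mid X,N]=\mathbb E[Y\mid X]$. The left-hand side is therefore at most $\beta\sqrt\Delta\le\beta(\sqrt w+\sqrt{\Delta-w})$. Rearranging gives the claim. ∎

### Lemma 2

*Proof.* Let $W=\mathbb E[X\mid O_s,Y]$, regarded as a fixed function of $(O_s,Y)$, and let $T=b+(1-b)|X-W|^2$. Let $\mathbb P'$ be the law under which $(X,Y)$ and $(O_s,Y)$ keep their distributions, but $X$ and $O_s$ are independent given $Y$. The relative entropy of the true law of $(X,O_s,Y)$ with respect to $\mathbb P'$ is $J(s)$, which is finite because $X$ is bounded.

Summing over the values $z$ of $Y$ gives

$$\mathbb P'(|X-W|^2\le t)\le\sum_z\sup_y\mathbb P(|X-y|^2\le t,\ Y=z)\le\min\Big\{1,\ n\sup_y\mathbb P(|X-y|^2\le t)\Big\}.$$

By (2), $\mathbb P'(T\le\tau)\le G\tau^{\ell/2}$ for all $\tau>0$. For $a>0$ it follows that

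$$\mathbb E'e^{-aT}=\int_0^\infty ae^{-a\tau}\,\mathbb P'(T\le\tau)\,d\tau\le G\,\Gamma(\tfrac\ell2+1)\,a^{-\ell/2}\le2\sqrt\ell\,G\Big(\frac{\ell}{2ea}\Big)^{\ell/2}.$$

The last step uses $\Gamma(x+1)\le e\sqrt x\,(x/e)^x$ for $x\ge1$.

The variational formula for relative entropy gives $J(s)\ge-a\,\mathbb ET-\ln\mathbb E'e^{-aT}$ for every $a>0$. In particular $\mathbb ET>0$. Taking $a=\ell/(2\,\mathbb ET)$ yields $J(s)\ge\frac\ell2\ln(u_0/\mathbb ET)$. Finally, $\mathbb ET=b+(1-b)w(s)$. ∎

### Lemma 3

*Proof.* Since $O_s$ and $Y$ are independent given $X$,

$$I(X;O_s)-J(s)=I(Y;O_s)\le\ln n .$$

Apply the I-MMSE identity to $X$, and to $X$ conditioned on each value of $Y$. This gives

$$J(s)=\frac12\int_0^sw(t)\,dt,\qquad\frac12\int_0^\infty(\Delta-w)\,ds\le\ln n .$$

By Lemma 1, $\Delta-w\ge w\,\Phi(w)$, where

$$\Phi(w)=\frac{(\sqrt w-\beta)_+^2}{(\sqrt{1-w}+\beta)^2}$$

is nondecreasing. (If $\beta=0$, Lemma 1 excludes $w=1$.) Thus $\ln n\ge\int_0^\infty\Phi(w(s))\,J'(s)\,ds$.

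Both claims are immediate if $u_0\le b$, so assume $u_0>b$. Put

$$u(s)=u_0e^{-2J(s)/\ell},\qquad\omega(u)=\frac{(u-b)_+}{1-b}.$$

Lemma 2 gives $u_0\le1$ and $w(s)\ge\omega(u(s))$. Moreover $u(\infty)\le b$. Otherwise $w$ would be bounded away from zero, so $J(s)$ would tend to infinity and $u(\infty)$ would be $0$. Changing variables from $s$ to $u$, we obtain

$$\frac2\ell\ln n\ge\int_b^{u_0}\Phi(\omega(u))\,\frac{du}u.\tag{3}$$

If $b=\beta=0$, the integrand is $1/(1-u)$. Then $\frac2\ell\ln n\ge-\ln(1-u_0)$, which is part 1.

For part 2, put $a=n^{-1/\ell'}$, so that $\beta=a/12$. Substitute $u=1-(1-b)v^2$, let $v_0$ correspond to $u_0$, and put $\xi=v_0+\beta$. Since $1/u\ge1$ and $(\sqrt\omega-\beta)_+^2\ge\omega-2\beta$, inequality (3) gives

$$\ln\frac1a\ge\int_{v_0}^1\frac{(1-2\beta-v^2)\,v}{(v+\beta)^2}\,dv\ge(1-2\beta)\Big(\ln\frac1\xi-1\Big)-\frac12 .$$

Here we used the primitive $\ln(v+\beta)+\beta/(v+\beta)$ of $v/(v+\beta)^2$, and the bound $v^3/(v+\beta)^2\le v$. Also

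$$2\beta\ln\frac1{e\xi}\le2\beta\ln\frac1{e\beta}\le\frac2{e^2}.$$

Hence $\ln(a/\xi)\le\frac32+2e^{-2}<\ln6$. So $\xi\ge a/6$ and $v_0\ge a/12$, which is part 2. ∎

### Theorems 1 and 2

*Proof.* Take $\beta=0$ for Theorem 1 and $\beta=n^{-1/\ell'}/12$ for Theorem 2. By (1), for each $x\in A$ the ball $B(x,r(x))$ contains at least $k$ database points, except with probability at most $e^{-k/4}$. It therefore suffices to fix an arbitrary set $\mathcal Z$ of at most $n$ points and bound the measure of

$$E=\big\{x\in A:\ \mathrm{dist}\big(x,\ \mathrm{conv}(\mathcal Z\cap B(x,r(x)))\big)\le\beta\,r(x)\big\}.$$

Split $E$ into at most $1+\ell L$ classes, on each of which $r$ varies by a factor of at most $e^{1/\ell}$. Consider a class of measure $\tau>0$, and rescale so that $e^{-1/\ell}\le r\le1$ on it. From now on let $X$ have law $\mu$ conditioned on this class.

For each $x$ in the class, choose probability weights on $\mathcal Z\cap B(x,r(x))$ whose mean is within distance $\beta$ of $x$. Taking the admissible weight vector of least norm makes the choice measurable. Draw $Y$ with the weights of $X$. The first two assumptions of Section 3.1 then hold.

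We check (2) with $G=4ekH/\tau$. Given $y$ and $t>0$, put

$$\lambda=e^{1/\ell}\big(b+(1-b)t\big)^{1/2},\qquad q=\frac{4k}n\lambda^\ell .$$

The right-hand side of (2) equals $nqH/\tau$. If $q\ge1/n$, this is at least 1 and we are done.

Otherwise $\sqrt b\le\lambda<1$ and $t<1$, so $t\le b+(1-b)t$. For $x$ in the class, $|x-y|^2\le t$ then implies $|x-y|\le\lambda r(x)$, and (1) gives $F_x(|x-y|)\le q$. The size $n'=1/q$ lies in the range defining $H$. Therefore $\mathbb P(|X-y|^2\le t)\le Hq/\tau$, and (2) holds.

By the definition of $u_0$, we have $\tau=8e\sqrt\ell\,kH\,u_0^{\ell/2}$. Lemma 3 bounds $u_0^{\ell/2}$ by $(1-n^{-2/\ell})^{\ell/2}$ for Theorem 1, and by $\exp(-\ell'n^{-2/\ell'}/288)$ for Theorem 2. Sum over the classes and use $8e<22$. ∎

### Corollaries 1 and 2

*Proof.* Corollary 1 follows from $e^{-6/4}<1/4$ and $1-e^{-x}\le x$.

For Corollary 2, let $A'\subset A$ satisfy $\mu(A\setminus A')<1/4$. The probability in Theorem 2 for $A'$ exceeds $1/4>1/8+e^{-9/4}$. So the value of $H$ for $A'$ exceeds $H_0$. Some location therefore invades, at some size $m\in[n,2^\ell n]$, a subset of $A'$ of measure greater than $H_0/m$.

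Starting from $A'=A$, remove such subsets until the removed measure reaches $1/4$. This takes finitely many steps. Group the steps by an interval $[2^jn,2^{j+1}n]$ containing $m$, where $0\le j<\lceil\ell\rceil$. One group removes measure at least $1/(4\lceil\ell\rceil)$. Its subsets are also invaded at size $n'=2^jn\le m$. They are disjoint and each has measure greater than $H_0/(2n')$, so there are at most $2n'/H_0$ of them. ∎

### Theorem 3

*Proof.* We may assume $k\le\sqrt n/4$, since otherwise the bound exceeds 1 for $c\le1/2$. Put $p=2k/n$.

*Masses of balls.* Let $f$ be the density of $\mu$. We use two known facts: $\sup f\le C^d$ [11], and $\mathbb P(|X|>R)\le e^{-\sqrt d}$ for some $R=C\sqrt d$ [16]. For small $c$, the convex set

$$A=\{x:\ |x|\le R,\ f(x)\ge c^d\}$$

has measure at least $1-2e^{-\sqrt d}\ge1/2$. Its volume is therefore at least $C^{-d}$. For $x\in A$ and $s\le2R$, the set $x+\frac{s}{2R}(A-x)$ lies in $A\cap B(x,s)$. So there are absolute constants $c_1\le C_1$ with

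$$F_x(s)\ge(c_1s/\sqrt d)^d\quad(s\le2R),\qquad F_x(s)\le(C_1s/\sqrt d)^d\quad(s>0).\tag{4}$$

Fix $x\in A$, and let $r$ be the least radius with $F_x(r)=p$. By (4), $r\ge\sqrt d\,n^{-1/d}/C_1$. We can thus choose $\theta=c\,n^{-2/d}\le1/2$, independent of $x$, with $\theta R^2\le r^2/2$.

*A supporting plane.* Marginals of log-concave functions are log-concave [17], so $(y,t)\mapsto\ln F_y(\sqrt t)$ is concave. Let $(g,h)$ be its supergradient of least norm at $(x,r^2)$. For all $y$ and all $t\ge0$,

$$F_y(\sqrt t)\le p\exp\big(\langle g,y-x\rangle+h(t-r^2)\big).\tag{5}$$

Let $\Lambda=2C_1/c_1$. If $\Lambda r\le2R$, then $F_x(\Lambda r)\ge2^dp$ by (4). Otherwise $F_x(\Lambda r)\ge1/2\ge\sqrt n\,p$. In both cases (5) gives $hr^2\ge c_2\min\{d,\ln n\}$ for an absolute $c_2>0$. Set

$$\gamma=\frac{c_2\theta}{8}\min\{d,\ln n\},\qquad\text{so that}\qquad m:=hr^2\theta\ge8\gamma .$$

*An escape direction.* We choose a vector $u$ depending on $x$, and bound the mass of the blocking set

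$$V(x)=\{z\in B(x,r):\ \langle u,z-x\rangle\ge0\}.$$

Case 1: $|g|^2\ge4h\gamma$. Take $u=-g$ and $y=x-g/(2h)$. Every $z\in V(x)$ satisfies $|z-y|^2\le r^2+|g|^2/(4h^2)$. By (5),

$$\mu(V(x))\le pe^{-|g|^2/(4h)}\le pe^{-\gamma}.$$

Case 2: $|g|^2<4h\gamma$. Take $u=2h\theta x-g$. For $z\in V(x)$ put $y=(1-\theta)z$, so that $y-x=(1-\theta)(z-x)-\theta x$. With $t=|y-x|^2$, the exponent in (5) is at most

$$-(1-\theta)\langle u,z-x\rangle+\theta|g|R-hr^2(2\theta-\theta^2)+h\theta^2R^2\ \le\ \sqrt{2\gamma m}-m\ \le\ -\gamma .$$

So $z\in V(x)$ implies $F_y(|y-x|)\le pe^{-\gamma}$. The point $y$ depends only on $z$. For fixed $y$, the variable $F_y(|y-X|)$ is uniform on $[0,1]$. Hence the probability that $X$ falls under Case 2 and $Z_1\in V(X)$ is at most $pe^{-\gamma}$.

*Conclusion.* The probability that $X\in A$ and some database point lies in $V(X)$ is at most $2npe^{-\gamma}=4ke^{-\gamma}$. The ball $B(X,r)$ contains at least $k$ database points, except with probability at most $e^{-k/4}$. Outside these events and $\{X\notin A\}$, all $k$ nearest neighbours satisfy $\langle u,z-X\rangle<0$, so $X$ escapes them. ∎

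### Lemma 4

*Proof.* Generate each database point from $\nu$ with probability $\alpha$, and from the normalised remainder of $\mu$ otherwise. At least $4d$ points come from $\nu$, except with probability at most $e^{-d}$. By Wendel's theorem and Hoeffding's inequality, the first $4d$ of them fail to trap $x$ with probability at most $e^{-d/2}$. Since $F_x(r)\ge\alpha$, the ball holds more than $k$ points with probability at most $e^{-8d/3}$. Otherwise all its points are among the $k$ nearest neighbours. ∎

### Theorem 4

*Proof.* We use the fact that a central slab of half-width $\eta r$, with $\eta\le1$, contains at least a fraction $\eta$ of a ball of radius $r$.

**Part 1.** Let $v_d$ be the volume of the unit ball. Give $\mu$ the density $|z|^{-d}/(d^2v_d)$ on $1\le|z|\le e^d$. Let $A=\{2\le|x|\le e^d/2\}$, so that $\mu(A)=1-(\ln4)/d$.

*The LID.* For $x\in A$ and $t\le1/2$, the mass $\varphi(t)=F_x(t|x|)$ does not depend on $x$. The function $|z|^{-d}$ is subharmonic away from the origin. Hence $\varphi(t)/t^d$ is nondecreasing and at least $d^{-2}$.

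For $n\ge3^d$ and large $d$, we have $2k/n\le Cd^5\,8^{-d/2}<\varphi(1/2)$. So $\mathrm{LID}(d,0,d)$ holds with $r(x)=\varphi^{-1}(2k/n)\,|x|$.

*No invasion.* Let $n'\ge n$ and $t'=\varphi^{-1}(1/n')$. A location $y$ invades the set $\{x\in A:|x-y|\le t'|x|\}$, which is empty if $y=0$. Otherwise consider the inversion $x^*=|y|^2x/|x|^2$. It preserves the measure $|x|^{-d}dx$, and $|x^*-y|=|y|\,|x-y|/|x|$. It therefore maps the invaded set into $B(y,t'|y|)$. The invaded set has $\mu$-measure at most $\varphi(t')=1/n'$, so $H=1$.

*Trapping.* The directions of points of $B(x,t|x|)$ lie in a spherical cap of normalised measure at most $t^{d-1}/2$. Their norms lie in an interval of probability $d^{-1}\ln\frac{1+t}{1-t}\le3t/d$. Hence $\varphi(t)\le t^d$ for $t\le1/2$.

Now define $t$ by

$$\Big(\frac{t^2}{1+t^2}\Big)^{d/2}=\frac{14d^4}n .$$

For large $d$ we have $t\le1/2$. On the slab

$$\{z\in B(x,t|x|):\ |\langle z-x,x\rangle|\le t|x|^2/d\}$$

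we have $|z|^2\le|x|^2(1+t^2)(1+1/d)$. If $\nu$ is uniform on this slab, then $\mu\ge\alpha\nu$ with

$$\alpha=e^{-1/2}d^{-3}\,t^d(1+t^2)^{-d/2}\ge8d/n .$$

Write $\Omega(m)=(1-m^{-2/d})^{-d/2}$ and $n_0=n/(14d^4)$. Then $n\varphi(t)\le nt^d=14d^4\,\Omega(n_0)$. For $m\ge n_0$,

$$-\frac{m\,\Omega'(m)}{\Omega(m)}=\frac{m^{-2/d}}{1-m^{-2/d}}\le t^2\le\frac14 .$$

So $\Omega(n_0)\le(14d^4)^{1/4}\,\Omega(n)\le2d\,\Omega(n)$. Thus $2n\varphi(t)\le k$, and Lemma 4 applies.

**Part 2.** Let $M$ be a large fixed integer, let $\ell$ be a large multiple of 3, and put $D=M\ell$ and $r=\sqrt{\ell/3}$. We work in $\mathbb R^D\times\mathbb R^\ell$, so $d=D+\ell$. Until $M$ is fixed, constants $C$ do not depend on it.

*Construction.* Let $P$ consist of the points $j+\frac12\mathbf 1_I$, where $j\in\{0,\dots,M-1\}^D$ and $I$ is a set of $\ell$ coordinates. Let $P'$ consist of the integer points within distance $\sqrt\ell$ of $[0,M]^D$. Then

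$$|P|\ge M^{D+\ell},\qquad|P'|\le e^\ell\sum_{z\in\mathbb Z^D}e^{-\mathrm{dist}(z,[0,M]^D)^2}\le e^\ell(M+2)^D\le e^{3\ell}M^D .$$

Let $\mu_1$ be uniform on $A=P\times B(0,r)$. Let $\mu_2$ be uniform on $(P'+B(0,\frac14))\times B(0,2r)$. Put $\mu=0.99\mu_1+0.01\mu_2$.

*The contribution of $\mu_2$.* Fix $x=(v,w)\in A$. On $B(x,r)$, the measure $\mu_2$ is a constant multiple of Lebesgue measure restricted to $(\mathbb Z^D+B(0,\frac14))\times\mathbb R^\ell$. It is symmetric about $x$ there, because $2v\in\mathbb Z^D$. The mass $p=0.01\,\mu_2(B(x,r))$ does not depend on $x$.

Some integer point lies at distance $\sqrt\ell/2$ from $v$, and $r^2-(\sqrt\ell/2+\frac14)^2\ge r^2/9$ for large $\ell$. Hence $p\ge C^{-\ell}M^{-D}$. Integrating over the last $\ell$ coordinates first, and using $(\lambda^2r^2-a)_+\le\lambda^2(r^2-a)_+$ for $a\ge0$ and $\lambda\le1$, gives

$$0.01\,\mu_2(B(x,\lambda r))\le\lambda^\ell p .$$

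*The contribution of $\mu_1$.* Let $I$ be the set of half-integer coordinates of $v$. If $v'\in P$ and $|v'-v|\le r$, then $2(v'-v)$ is an integer vector of squared norm at most $4\ell/3$. It has equally many odd entries inside and outside $I$. It therefore has at most $2\ell/3$ nonzero entries outside $I$. Since $\sum_{j\in\mathbb Z}e^{-j^2}\le2$, the number of such vectors is at most

$$\binom D{2\ell/3}e^{4\ell/3}\,2^{5\ell/3}\le C^\ell M^{2\ell/3}.$$

Fixing $M$ large enough, we obtain

$$\mu_1(B(x,\lambda r))\le\lambda^\ell C^\ell M^{-D-\ell/3}\le2^{-\ell}\lambda^\ell p .$$

*Trapping.* Take $k=4d$ and $n=\lceil2k/p\rceil$. As $M$ is now fixed, $k\le C\ell$ and $n\le C^\ell$. The estimates above give (1) with the constant radius $r$.

With probability $1-o(1)$, the ball $B(x,r)$ contains no database point drawn from $\mu_1$ and at least $k$ drawn from $\mu_2$. Given this event, the joint law of the $k$ nearest neighbours is invariant under reflecting any one of them through $x$. By Wendel's theorem they trap $x$ with probability at least $1-e^{-d/2}$.

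**Part 3.** With probability $1-o(1)$ we have $|X|^2\le2d$. Fix such an $x$, let $f$ be the Gaussian density, and let $r\le\sqrt d$. The slab $|\langle z-x,x\rangle|\le1$ contains at least a fraction $1/(2d)$ of $B(x,r)$. On this part of the ball, $f(z)\ge f(x)e^{-1-r^2/2}$. If $\nu$ is uniform on it, then $\mu\ge\alpha(r)\nu$ with

$$\alpha(r)=\frac{f(x)\,v_dr^d\,e^{-1-r^2/2}}{2d}\ge\Big(\frac{cr}{\sqrt d}\Big)^d .$$

For $n\ge C^d$, continuity gives a radius $r\le\sqrt d$ with $n\alpha(r)=8d$ and $r\le C\sqrt d\,n^{-1/d}$.

If $\xi$ is uniform on $B(0,r)$, then $\mathbb Ee^{-\langle x,\xi\rangle}\le e^{|x|^2r^2/(2d)}\le e^{r^2}$. Therefore

$$2nF_x(r)\le2nf(x)\,v_dr^de^{r^2}=32e\,d^2e^{3r^2/2}\le87d^2\exp(C'd\,n^{-2/d}).$$

The last quantity is at most $n$ when the constant in $n\ge C^d$ is large enough. Lemma 4 completes the proof. ∎
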